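\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\HH}{\mathcal H}
\newcommand{\AG}{\mathcal A_{\mathcal G(k)}}
\newcommand{\DG}{\mathcal D_{\mathcal G(k)}}
\newcommand{\LG}{\mathcal L_{\mathcal G(k)}}
\newcommand{\LS}{\widehat{\mathcal L}_{\mathcal G(k)}}
\newcommand{\nm}[1]{\|#1\|_{L^2}}

\begin{document}
\title{A Short Convergence Proof for Decentralized Online Estimation With Random Observation Matrices, Graphs and Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorems of Wang, Li and Zhang for consensus+innovations estimation with random observation matrices, random digraphs and bounded random delays. The estimation error is frozen at the start of each excitation window. Its motion inside the window and the effect of the delays then form a single remainder, of second order in the gains. After division by its running maximum, the mean square error obeys a scalar recursion that gives boundedness and convergence together. The argument is the same with and without delays, and it needs neither a stability estimate for products of random matrices nor an auxiliary system. It also gives more. Firstly, in the delay-free case, conditional moments of order $2$ replace those of order $2^{\max\{h,2\}}$, where $h$ is the window length. Secondly, in the case with delays, the delay-free excitation condition suffices for any initial gain, and square summable gains give almost sure convergence.
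\end{abstract}

\section{Introduction}
In sensor networks and power grids, many nodes often have to estimate one parameter although each of them observes only a part of it. Consensus+innovations algorithms (\cite{KM}) do this without a fusion center: a node corrects its estimate with its latest measurement and moves it towards the estimates of its neighbours. Since sensors and links fail and messages arrive late, the observation matrices, the graphs and the delays are all random, and they may depend on each other and on the past.

Wang \emph{et al} \cite{WLZ} proved convergence in this generality under a \emph{stochastic spatio-temporal persistence of excitation} condition, a network version of the condition of Guo \cite{Guo}. Their main results are Theorem IV.1, on mean square and almost sure convergence without delays, and Theorem V.1, on mean square convergence with delays. The proofs expand products of random matrices binomially and sum the responses to all past noises. Delays require in addition an equivalent auxiliary system, a state augmentation and estimates for products of companion matrices. Zhang \emph{et al} \cite{ZLF} later treated a delay-free algorithm with regularization and communication noises under a weaker excitation condition. Their supermartingale inequality over windows is the closest argument to ours that we know for this model. It still starts from an estimate of the transition matrix of a window, and it keeps the moments of order $2^{\max\{h,2\}}$. Versions in Hilbert spaces and in continuous time were studied in \cite{ZLCL} and \cite{FCL}, respectively.

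The ideas we use come from stochastic approximation. That bounded delays are a small perturbation when the gains are small goes back at least to Tsitsiklis \emph{et al} \cite{TBA}. Comparing the iterate with a slightly earlier one is a standard way to handle dependent data; see Srikant \& Ying \cite{SY}. Adibi \emph{et al} \cite{Adibi} combined the two for Markovian data, uniformly Lipschitz updates and a constant gain, after proving boundedness by induction. Borkar \& Meyn \cite{BM} proved stability by rescaling the iterates, and Redder \emph{et al} \cite{RRK} rescaled by the running maximum of the sample path in order to allow delays. The last four works assume a time-invariant mean field, which is not available here, and we use none of their theorems.

In this paper, we apply these ideas to the $L^2$ norm of the error. We never multiply two random coefficient matrices in the convergence proof: each acts on a vector that is already known one step earlier, so one conditioning bounds the result. The running maximum of the $L^2$ norm is deterministic, and dividing by it leaves a scalar recursion. This is the proof of Lemma \ref{key}, given in Appendix B, and both theorems of \cite{WLZ} follow from that lemma. The only convergence result we quote is the Robbins--Siegmund theorem, which is used for the almost sure statements as in \cite{WLZ} and \cite{ZLF}. The outcome is as follows.
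\begin{itemize}
\item The delay-free case
\begin{itemize}
\item We prove \cite[Theorem IV.1]{WLZ} with conditional second moments only. This exponent cannot be lowered.
\item Almost sure convergence does not need bounded sample paths of the observation matrices and graphs.
\end{itemize}
\item The case with time delays
\begin{itemize}
\item We prove \cite[Theorem V.1]{WLZ} under its original hypotheses, and add almost sure convergence for square summable gains.
\item We show that the delay-free hypotheses already suffice for all bounded delays, with no restriction on the initial gain.
\end{itemize}
\end{itemize}

Section II sets up the model. Section III gives the algorithm and the key lemma. Sections IV and V state the results without and with delays. Section VI contains two examples and Section VII concludes. The proofs are in the appendices.

Notation and symbols:
$\otimes$: the Kronecker product;
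$\|\cdot\|$: the Euclidean norm or the induced matrix norm;
$\nm{\xi}=(\E\|\xi\|^2)^{1/2}$;
$\lambda_{\min}$: the least eigenvalue of a symmetric matrix;
$I_n$: the identity matrix of order $n$;
$\mathbf 1_N$: the vector of $N$ ones;
$\mathbb I\{\cdot\}$: the indicator of an event.

\section{Problem Formulation}
We keep the model of \cite{WLZ}, with its notation and its labels for the assumptions.

\subsection{Measurement model}
The nodes $i\in\mathcal V=\{1,\dots,N\}$ observe an unknown vector $x_0\in\mathbb R^n$ through
\[
z_i(k)=H_i(k)x_0+v_i(k),\quad k\ge0,
\]
where $H_i(k)\in\mathbb R^{n_i\times n}$ is a random matrix and $v_i(k)$ is a noise. Let $v(k)$ be the vector that stacks the $v_i(k)$, and let $\HH(k)=\mathrm{diag}\{H_1(k),\dots,H_N(k)\}$.

\subsection{Communication models}
The digraph $\mathcal G(k)$ at time $k$ has a random real adjacency matrix $\AG=[a_{ij}(k)]$ with zero diagonal, where $a_{ij}(k)$ weights the link from $j$ to $i$. Let $\DG$ be the diagonal matrix of its row sums, $\LG=\DG-\AG$ and $\LS=(\LG+\LG^T)/2$.

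The link from $j$ to $i$ has a random delay $\lambda_{ji}(k)\in\{0,\dots,d\}$, where $d\ge0$ is a fixed integer. Sorting the links by their delays gives
\begin{equation}\label{Abar}
\overline A(k,q)=\big[a_{ij}(k)\,\mathbb I\{\lambda_{ji}(k)=q\}\big]_{i,j}\otimes I_n,\qquad
\sum_{q=0}^d\overline A(k,q)=\AG\otimes I_n.
\end{equation}

\section{Decentralized Cooperative Online Estimation Algorithm}
From arbitrary deterministic vectors $x_i(k)$, $-d\le k\le0$, node $i$ computes
\begin{align}
x_i(k+1)={}&x_i(k)+a(k)H_i^T(k)\big(z_i(k)-H_i(k)x_i(k)\big)\notag\\
&+b(k)\sum_{j=1}^Na_{ij}(k)\big(x_j(k-\lambda_{ji}(k))-x_i(k)\big),\quad k\ge0.\label{alg}
\end{align}
Let $\F(k)$ be the $\sigma$-field generated by the noises, observation matrices, graphs and delays up to time $k$, with $\F(-1)$ trivial. Each result below uses some of the following hypotheses.

\textbf{A1.a} The noise process is independent of the joint process of observation matrices, graphs and delays.

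\textbf{A1.b} For some constant $\beta_v$ and all $k\ge0$, $\E[v(k)|\F(k-1)]=0$ and $\E[\|v(k)\|^2|\F(k-1)]\le\beta_v$ a.s.

\textbf{A2.b} For some constants $\beta_a,\beta_H$ and all $i,j,k$, $|a_{ij}(k)|\le\beta_a$ and $\|H_i(k)\|\le\beta_H$ a.s.

\textbf{A2.c} For some constant $\rho_0$ and all $k\ge0$,
\[
\E\big[(\|\LG\|+\|\HH^T(k)\HH(k)\|)^2\,\big|\,\F(k-1)\big]\le\rho_0^2\quad\text{a.s.}
\]

\textbf{C1.a} The gains $a(k),b(k)$ are deterministic, positive and nonincreasing, they tend to zero, and $C_1=\sup_{k\ge0}a(k)/b(k)<\infty$.

\textbf{C1.b} $b^2(k)=o(a(k))$, $a(k)=O(a(k+1))$ and $\sum_ka(k)=\infty$.

\textbf{C1.c} $\sum_kb^2(k)<\infty$.

Only \textbf{A2.c} does not appear in \cite{WLZ}; it is implied by \textbf{A2.b}. We put $b(k)=b(0)$ for $k<0$.

Let $x(k)$ stack the $x_i(k)$, and let $e(k)=x(k)-\mathbf 1_N\otimes x_0$. For $k\ge0$, $e(k)$ is $\F(k-1)$-measurable. The algorithm is said to converge in mean square, or almost surely, if $e(k)\to0$ in that sense. Denote
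\[
D(k)=b(k)\LG\otimes I_n+a(k)\HH^T(k)\HH(k),\qquad w(k)=a(k)\HH^T(k)v(k).
\]
Add and subtract $x_j(k)$ in the consensus term of (\ref{alg}). Since $\LG\mathbf 1_N=0$, this gives
\begin{equation}\label{err}
e(k+1)-e(k)=-D(k)e(k)+w(k)+b(k)\sum_{q=1}^d\overline A(k,q)[e(k-q)-e(k)].
\end{equation}
The excitation in the $m$th window of length $h$ is measured by
\[
\overline\Lambda_m^h=\lambda_{\min}\Bigg[\sum_{k=mh}^{(m+1)h-1}\E\big[b(k)\LS\otimes I_n+a(k)\HH^T(k)\HH(k)\,\big|\,\F(mh-1)\big]\Bigg].
\]
The matrix inside the expectation is the symmetric part of $D(k)$. We compare $\overline\Lambda_m^h$ with deterministic sequences $\{c(m)\}$ such that
\begin{equation}\label{cm}
c(m)>0,\qquad b^2(mh)=o(c(m)),\qquad \sum_{m=0}^\infty c(m)=\infty.
\end{equation}
Everything below rests on the next lemma, which is proved in Appendix B.

\begin{lemma}\label{key}
Let $d\ge0$, and assume \textbf{A1.a}, \textbf{A1.b}, \textbf{A2.c} and \textbf{C1.a}. Let an integer $h>0$, a constant $\kappa_0\ge0$ and a sequence $\{c(m)\}$ satisfy (\ref{cm}) and
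\begin{equation}\label{pe}
\overline\Lambda_m^h\ge c(m)-\kappa_0\,b^2(mh-d)\quad\text{a.s.},\quad m\ge0.
\end{equation}
Then (\ref{alg}) converges in mean square. Under \textbf{C1.c}, it also converges almost surely.
\end{lemma}

\section{The Delay-Free Case}
Here $d=0$. The results of this section and the next are proved in Appendix C.

\begin{theorem}\label{free}
Assume \textbf{A1.a}, \textbf{A1.b}, \textbf{A2.c} and \textbf{C1.a}. Let an integer $h>0$ and a sequence $\{c(m)\}$ satisfy (\ref{cm}) and $\overline\Lambda_m^h\ge c(m)$ a.s. for all $m\ge0$. Then (\ref{alg}) converges in mean square. Under \textbf{C1.c}, it also converges almost surely.
\end{theorem}

\begin{remark}
This contains \cite[Theorem IV.1]{WLZ}. The condition (b.1) there is our bound on $\overline\Lambda_m^h$. The condition (b.2) is \textbf{A2.c} with the exponent $2^{\max\{h,2\}}$ in place of $2$, so it implies \textbf{A2.c} by Jensen's inequality. The almost sure statement there also assumes that the observation and adjacency matrices have bounded sample paths (Assumption \textbf{A2.a}), which we do not need.
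\end{remark}

\section{The Case With Random Time-Varying Communication Delays}
Bounded delays call for no further hypothesis.

\begin{theorem}\label{delay}
Theorem \ref{free} holds without change for every $d\ge1$.
\end{theorem}

Theorem V.1 of \cite{WLZ} uses a different measure of excitation, which we now recall in order to prove that theorem as stated. It needs \textbf{A2.b} and a small initial gain.

\textbf{C1.d} For some $\psi\in(0,1)$, $\kappa b(0)\le\psi$, where $\kappa=N\beta_a+C_1\beta_H^2+N\beta_a\sum_{q=0}^d(1-\psi)^{-q}$.

Let $G(k)=0$ for $k<0$ and $F(k)=I_{Nn}-G(k)$ for all $k$. For $k\ge0$, define recursively
\begin{equation}\label{G}
G(k)=b(k)\DG\otimes I_n+a(k)\HH^T(k)\HH(k)-b(k)\sum_{q=0}^d\overline A(k,q)P_q(k),
\end{equation}
where $P_0(k)=I_{Nn}$ and $P_q(k)=[F(k-1)\cdots F(k-q)]^{-1}$. Denote
\[
\widetilde\Lambda_m^h=\lambda_{\min}\Bigg[\sum_{k=mh}^{(m+1)h-1}\E\Big[\frac{G(k)+G^T(k)}2\,\Big|\,\F(mh-1)\Big]\Bigg].
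\]
By (\ref{Abar}), these are the quantities in \cite[(17)--(19)]{WLZ}. The two measures of excitation differ only at second order.

\begin{lemma}\label{compare}
Under \textbf{A2.b}, \textbf{C1.a} and \textbf{C1.d}, the inverses in (\ref{G}) exist a.s., and for each $h$ there is a constant $\kappa_0$ such that $|\widetilde\Lambda_m^h-\overline\Lambda_m^h|\le\kappa_0\,b^2(mh-d)$ a.s. for all $m\ge0$.
\end{lemma}

The first conclusion of the next theorem is \cite[Theorem V.1]{WLZ}.

\begin{theorem}\label{original}
Assume \textbf{A1.a}, \textbf{A1.b}, \textbf{A2.b}, \textbf{C1.a} and \textbf{C1.d}. Let an integer $h>0$ and a sequence $\{c(m)\}$ satisfy (\ref{cm}) and $\widetilde\Lambda_m^h\ge c(m)$ a.s. for all $m\ge0$. Then (\ref{alg}) converges in mean square. Under \textbf{C1.c}, it also converges almost surely.
\end{theorem}

The graphs are called \emph{conditionally balanced} if, for every $k$, the matrix $\E[\AG|\F(k-1)]$ a.s. has nonnegative entries and each of its row sums equals the corresponding column sum. For such graphs the excitation condition can be stated without the gains. Let $\Lambda_m^h$ be defined as $\overline\Lambda_m^h$ with $a(k)$ and $b(k)$ replaced by $1$.

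\begin{corollary}\label{balanced}
Let $d\ge0$, let the graphs be conditionally balanced, and assume \textbf{A1.a}, \textbf{A1.b}, \textbf{A2.c}, \textbf{C1.a} and \textbf{C1.b}. If $\inf_{m\ge0}\Lambda_m^h\ge\theta$ a.s. for some integer $h>0$ and constant $\theta>0$, then (\ref{alg}) converges in mean square. Under \textbf{C1.c}, it also converges almost surely.
\end{corollary}

\begin{remark}
Corollary \ref{balanced} contains Theorem IV.2 and Corollaries V.2--V.3 of \cite{WLZ}. It drops the requirements of the last two that $b(0)$ be small and $b(k)=O(a(k))$. Theorem \ref{delay} contains Corollary V.1 of \cite{WLZ}, whose hypothesis implies $\overline\Lambda_m^h\ge c(m)$.
\end{remark}

\section{Examples}
Let $N=2$, $n=1$, $a_{12}(k)=a_{21}(k)=1$ and $H_1(k)=0$. Let $H_2(k)$ be independent of $\F(k-1)$ with density $5s^{-6}$ on $[1,\infty)$, and let the noise satisfy \textbf{A1.a}--\textbf{A1.b}. Take $a(k)=b(k)=b(0)/(k+1)$ with any $b(0)>0$. Then \textbf{A2.c} holds and
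\[
\overline\Lambda_m^1\ge b(m)\,\lambda_{\min}\begin{pmatrix}1&-1\\-1&2\end{pmatrix}=\frac{3-\sqrt5}2\,b(m).
\]
By Theorems \ref{free} and \ref{delay}, the algorithm converges in both senses for every delay bound $d$. Since $\E[H_2^8(k)]=\infty$, the results of \cite{WLZ} do not apply even for $d=0$.

The exponent $2$ in \textbf{A2.c} is the least possible. Let $N=n=1$, $v(k)=0$, $e(0)=1$ and $a(k)=b(k)=1/(k+1)$, and let the $H_1(k)$ be i.i.d. with density $4s^{-5}$ on $[1,\infty)$. Then $\overline\Lambda_m^1=2b(m)$, and the analogue of \textbf{A2.c} holds for every positive exponent below $2$. However, $\E[e^2(k)]=\prod_{j<k}\E[(1-a(j)H_1^2(j))^2]=\infty$ for all $k\ge1$.

\section{Conclusion}
We derived the convergence theorems of \cite{WLZ} from one estimate of the error over a window. In that estimate, bounded delays have the same order as the terms that are discarded in any case, which is why they need no separate analysis. We did not consider unbounded delays, or the sample path excitation condition of \cite{ZLF} in the presence of delays.

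\appendices
\section{Two Useful Lemmas}
Both lemmas are classical.

\begin{lemma}\label{scalar}
Let $y_m\ge0$ satisfy $y_{m+1}\le(1-\gamma_m)y_m+r_m+s_m$, where $0<\gamma_m\le1$, $\sum_m\gamma_m=\infty$, $r_m=o(\gamma_m)$, $s_m\ge0$ and $\sum_ms_m<\infty$. Then $y_m\to0$.
\end{lemma}
\begin{proof}
Given $\epsilon>0$, choose $m_0$ such that $r_m\le\epsilon\gamma_m$ for $m\ge m_0$ and $\sum_{m\ge m_0}s_m\le\epsilon$. For $m\ge m_0$ we have $y_{m+1}-\epsilon\le(1-\gamma_m)(y_m-\epsilon)+s_m$, and hence $y_m\le2\epsilon+y_{m_0}\prod_{j=m_0}^{m-1}(1-\gamma_j)$. The product tends to zero.
\end{proof}

\begin{lemma}[Robbins \& Siegmund \cite{RS}, special case]\label{rs}
Let $V_m,\eta_m$ be nonnegative integrable random variables adapted to a filtration $\{\F_m\}$. If $\E[V_{m+1}|\F_m]\le V_m+\eta_m$ for all $m$ and $\sum_m\eta_m<\infty$ a.s., then $V_m$ converges a.s. to a finite limit.
\end{lemma}

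\section{Proof in Section III}
\begin{proof}[\textbf{Proof of Lemma \ref{key}}]
The letter $K$ denotes finite deterministic constants that do not depend on the time indices and may change from line to line. Put $\mu_m=b(mh-d)$. Since $b(k)\to0$, replacing $c(m)$ by $\min\{c(m),1/2\}$ preserves (\ref{cm}) and (\ref{pe}), so we assume $2c(m)\le1$.

\emph{Step 1: the error moves slowly.}
We have $\|D(k)\|\le\max\{1,C_1\}b(k)(\|\LG\|+\|\HH^T(k)\HH(k)\|)$. Comparing Frobenius norms of $N\times N$ matrices gives $\|\overline A(k,q)\|\le\sqrt N\|\LG\|$. Hence, for every $\F(k-1)$-measurable vector $\xi$, conditioning on $\F(k-1)$ and using \textbf{A2.c} gives
\begin{equation}\label{op}
\nm{D(k)\xi}\le Kb(k)\nm{\xi},\qquad\nm{\overline A(k,q)\xi}\le K\nm{\xi}.
\end{equation}
Let $\mathcal E$ be the $\sigma$-field generated by all observation matrices, graphs and delays. By \textbf{A1.a} and \textbf{A1.b}, $\E[v(k)|\mathcal E\vee\F(k-1)]=\E[v(k)|v(0),\dots,v(k-1)]=0$. Independence also gives $\E\|\HH^T(k)v(k)\|^2\le\E\|\HH(k)\|^2\,\E\|v(k)\|^2\le\rho_0\beta_v$. Thus
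\begin{equation}\label{noise}
\E[w(k)|\F(k-1)]=0,\qquad\nm{w(k)}\le Kb(k).
\end{equation}
Define the deterministic running maximum
\[
M(k)=\max\big\{1,\nm{e(-d)},\dots,\nm{e(k)}\big\}.
\]
By (\ref{err}), (\ref{op}) and (\ref{noise}),
\begin{equation}\label{inc}
\nm{e(k+1)-e(k)}\le Kb(k)M(k),\quad k\ge-d,
\end{equation}
where the finitely many negative $k$ are covered by enlarging $K$. In particular $M(k+1)\le KM(k)$, so every $M(k)$ is finite and $M((m+1)h)\le KM(mh)$. Adding at most $h+d$ increments, we get
\begin{equation}\label{slow}
\nm{e(k)-e(j)}\le K\mu_mM(mh),\quad mh-d\le j,k\le(m+1)h.
\end{equation}

\emph{Step 2: one window.}
Let $t=mh$ and $V_m=\|e(mh)\|^2$. Summing (\ref{err}) over the window gives
\begin{equation}\label{window}
e(t+h)-e(t)=-\sum_{k=t}^{t+h-1}D(k)e(t)+\sum_{k=t}^{t+h-1}w(k)+R_m,
\end{equation}
where
\[
R_m=\sum_{k=t}^{t+h-1}\Big(D(k)[e(t)-e(k)]+b(k)\sum_{q=1}^d\overline A(k,q)[e(k-q)-e(k)]\Big).
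\]
Each difference in square brackets is $\F(k-1)$-measurable. So (\ref{op}), (\ref{slow}) and $b(k)\le\mu_m$ give $\nm{R_m}\le K\mu_m^2M(t)$. Now insert (\ref{window}) in the middle term of
\[
V_{m+1}=V_m+2e^T(t)[e(t+h)-e(t)]+\|e(t+h)-e(t)\|^2,
\]
and condition on $\F(t-1)$, for which $e(t)$ is measurable. The first sum in (\ref{window}) contributes at most $-2\overline\Lambda_m^hV_m$, and the second contributes zero by (\ref{noise}). By (\ref{pe}),
\begin{equation}\label{drift}
\E[V_{m+1}|\F(t-1)]\le(1-2c(m))V_m+\eta_m,
\end{equation}
where
\[
\eta_m=2\kappa_0\mu_m^2V_m+\E\big[2\|e(t)\|\|R_m\|+\|e(t+h)-e(t)\|^2\,\big|\,\F(t-1)\big]\ge0.
\]
The Cauchy--Schwarz inequality, the bound on $R_m$ and (\ref{slow}) show that
\begin{equation}\label{eta}
\E\eta_m\le K\mu_m^2M^2(mh).
\end{equation}

\emph{Step 3: mean square convergence.}
Let $y_m=\E V_m/M^2(mh)$. Since $M$ is nondecreasing, (\ref{drift}) and (\ref{eta}) give
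\[
y_{m+1}\le(1-2c(m))y_m+Kb^2(mh)+K\big[b^2(mh-d)-b^2(mh)\big].
\]
The differences in square brackets are nonnegative, and their sum over $m$ is at most the telescoping sum $\sum_{k\ge0}[b^2(k-d)-b^2(k)]=d\,b^2(0)$. Hence $y_m\to0$ by (\ref{cm}) and Lemma \ref{scalar}. With $m=\lfloor k/h\rfloor$, (\ref{slow}) gives
\begin{equation}\label{ratio}
\frac{\nm{e(k)}}{M(k)}\le\sqrt{y_m}+K\mu_m\to0,\quad k\to\infty.
\end{equation}
For all large $k$ we therefore have $\nm{e(k)}<M(k)$, which forces $M(k)=M(k-1)$. So $M$ is bounded, and (\ref{ratio}) says that $\nm{e(k)}\to0$.

\emph{Step 4: almost sure convergence.}
Assume \textbf{C1.c}. Since $M$ is bounded, (\ref{eta}) and (\ref{inc}) show that the series $\sum_m\eta_m$ and $\sum_k\|e(k+1)-e(k)\|^2$ have finite means, so both are finite a.s. By (\ref{drift}) and Lemma \ref{rs} with $\F_m=\F(mh-1)$, $V_m$ converges a.s. The limit is zero by Fatou's lemma, because $\E V_m\to0$. Thus $e(mh)\to0$ and $e(k+1)-e(k)\to0$ a.s. Every $k$ lies within $h$ steps of a multiple of $h$, so $e(k)\to0$ a.s.
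\end{proof}

\section{Proofs in Sections IV and V}
\begin{proof}[\textbf{Proof of Theorems \ref{free} and \ref{delay}}]
Apply Lemma \ref{key} with $\kappa_0=0$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{compare}}]
By \textbf{A2.b}, $\|\DG\|$ and $\|\overline A(k,q)\|$ are at most $N\beta_a$, and $a(k)\|\HH^T(k)\HH(k)\|\le C_1\beta_H^2b(k)$. We first check that $\|G(k)\|\le\kappa b(k)$, by the induction used for \cite[Lemma V.1]{WLZ}. The bound is trivial for $k<0$. If it holds for all $j<k$, then $\|G(j)\|\le\psi$, so $F(j)$ is invertible with $\|F^{-1}(j)\|\le(1-\psi)^{-1}$. Hence $\|P_q(k)\|\le(1-\psi)^{-q}$, and (\ref{G}) gives the bound for $k$.

Since $P_{q-1}(k)=F(k-q)P_q(k)$, we have $P_q(k)-P_{q-1}(k)=G(k-q)P_q(k)$. Summing these differences gives $\|P_q(k)-I_{Nn}\|\le d\kappa(1-\psi)^{-d}b(k-d)$ for $q\le d$. By (\ref{Abar}) and (\ref{G}),
\[
\|G(k)-D(k)\|=b(k)\Big\|\sum_{q=1}^d\overline A(k,q)[P_q(k)-I_{Nn}]\Big\|\le d^2N\beta_a\kappa(1-\psi)^{-d}\,b^2(k-d).
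\]
Sum over the window and take symmetric parts and conditional expectations. Since $|\lambda_{\min}(X)-\lambda_{\min}(Y)|\le\|X-Y\|$ for symmetric $X,Y$, the claim follows with $\kappa_0=hd^2N\beta_a\kappa(1-\psi)^{-d}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{original}}]
Assumption \textbf{A2.b} implies \textbf{A2.c}, and Lemma \ref{compare} turns $\widetilde\Lambda_m^h\ge c(m)$ into (\ref{pe}). Apply Lemma \ref{key}.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{balanced}}]
The matrix $\E[\LS|\F(k-1)]$ is the Laplacian of an undirected graph with nonnegative weights, so it is positive semidefinite. The same then holds for $\E[\LS|\F(mh-1)]$, $k\ge mh$. In the $m$th window both gains are at least $a((m+1)h)/\max\{1,C_1\}$. Therefore
\[
\overline\Lambda_m^h\ge c(m):=\frac{\theta\,a((m+1)h)}{\max\{1,C_1\}}\quad\text{a.s.}
\]
By \textbf{C1.b}, $b^2(mh)=o(a(mh))$ and $a(mh)=O(c(m))$. By monotonicity, $h\sum_{m\ge0}a((m+1)h)\ge\sum_{k\ge h}a(k)=\infty$. So (\ref{cm}) holds, and Lemma \ref{key} applies with $\kappa_0=0$.
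\end{proof}

\end{document}
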